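# A SCALAR PROOF OF THE REGRET BOUND FOR CONTEXTUAL ROUTING WITH BACKGROUND FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit online routing with unknown contextual congestion costs and background flow that is observed only after each decision. The RectCOR algorithm of Anonymous (2026) keeps routing convex by using rectangular confidence sets, and it attains $\widetilde{O}(\sqrt T)$ regret when background flow has residual variance. The original proof controls the shape of every confidence ellipse through two matrix martingale bounds, and then uses a further martingale to pass from mean to realized loads. We prove the same theorem without either step. In each round, the squared width of the rectangle is at most a constant times the expected relative decrease of the reciprocal determinant of the design, whatever the shape of the ellipse. Markov's inequality bounds the sum of these decreases. The algorithm, tuning, assumptions, and confidence level are unchanged, and the dependence on every parameter displayed in the theorem is retained. The only imported result is the standard confidence bound for ridge regression.

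## 1 INTRODUCTION

A navigation platform shares its roads with drivers whom it does not control. Their volume shifts the load on each edge after routes have been assigned, and so shifts the point at which the platform samples the unknown cost function. Anonymous (2026) formalize this problem for affine costs and propose RectCOR, which lowers the intercept and the slope of each cost separately. Their main theorem gives a high-probability $\widetilde{O}(\sqrt T)$ regret bound, provided that background flow has conditional variance at least $v_*>0$.

The difficulty is that a bounding rectangle can be much wider than the ellipse inside it, whereas the usual elliptical potential argument sums only the widths of the ellipse. The original proof, the only one known to us, shows that the ellipses never become thin. It bounds each design matrix above and below by multiples of a block-diagonal matrix, uniformly in time, using matrix martingales and Lieb's concavity theorem. This controls a condition number, then an intercept–slope correlation, and then the ratio of the two widths.

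We observe that thin ellipses need not be excluded. An ellipse may be narrow at the mean load and still have a wide rectangle, but only if the slope is uncertain. In that case a random change of load is informative. We therefore compare the rectangle with the *expected* width of the ellipse at the next load. This comparison is a variance identity, and it holds for every design matrix.

The paper makes three contributions:

- **A one-round comparison.** In Sections 4.2 and 4.3, we bound the error of the rectangle by the expected information in the next observation (Lemmas 1 and 2). No matrix concentration or correlation bound is needed.
- **Summation at mean loads.** In Section 4.3, we sum the expected information with one scalar supermartingale (Lemma 3). We need no transfer of cost gaps to realized loads and no split into rounds of small and large leverage.
- **The full theorem.** In Section 4.4, we recover Theorem 1 of Anonymous (2026), including unbounded residuals and arbitrary dependence across edges. The explicit bound has two terms instead of four.

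### 1.1 RELATED WORK

**Routing with rectangular confidence sets.** Gollapudi et al. (2023) route optimistically with separate confidence intervals for the parameters of context-free congestion costs. The model, algorithm, and theorem studied here are due to Anonymous (2026). We keep the routine parts of their analysis and prove them again: optimism, the one-step regret decomposition, the flow-prediction bound, and the precision-weighted Cauchy–Schwarz step. Their Lemma 19 also bounds the conditional second moments of the load from below after truncating the residual, and our Lemma 2 uses a scalar form of that idea. They accumulate these moments to control the design matrix. We test them against the current inverse design in a single round.

**Regret and expected information.** Comparing squared regret with expected information gain is the information-ratio method of Russo & Van Roy (2016). Kirschner & Krause (2018) develop a frequentist version, in which sums of conditional information gains are bounded by realized log-determinants. Our proof follows this pattern, with the randomness supplied by background flow. Lemma 3 is an instance of the martingale Chernoff bound (see Foster & Rakhlin, 2023, Lemma A.2), and we claim no novelty for it. What is new is that this method also pays for rectangularization.

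**Covariates revealed after the decision.** Kirschner & Krause (2019) analyze optimism when only the distribution of the context is known at decision time. Wang et al. (2023) use the matrix Bernstein inequality to prove an elliptical potential lemma for designs perturbed by bounded independent noise. Both use ellipsoidal parameter sets, so neither has to control the extra width of a rectangle.

## 2 PRELIMINARIES

### 2.1 PROBLEM FORMULATION

We use the model of Anonymous (2026). The network is a finite directed multigraph with edge set $E$, whose simple paths have at most $H_G$ edges. Round $t$ begins with a context $X_t\in\mathcal X$ and origin–destination demands $R_t$ of total size $M_t\in[\underline m,\overline m]$, where $\underline m>0$. The learner chooses $f_t$ from the set $\mathcal F(R_t)$ of flows that split these demands over simple paths. Let $n_e(f)$ be the load that $f$ puts on edge $e$, and let $n_{t,e}=n_e(f_t)$. Each unit of flow crosses at most $H_G$ edges, none of them twice, so every $f\in\mathcal F(R_t)$ satisfies

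$$0\le n_e(f)\le M_t,\qquad \sum_e n_e(f)\le H_GM_t. \tag{1}$$

Two feature maps $\phi_u:\mathcal X\to\mathbb R^{d_u}$ and $\phi_c:\mathcal X\to\mathbb R^{d_c}$ are known, and $\phi_c$ has a constant component. After the decision, every edge reveals its background flow

$$U_{t,e}=\mu_{t,e}+\varepsilon_{t,e}\ge0,\qquad \mu_{t,e}=\phi_u(X_t)^\top\gamma_e\ge0 .$$

The mean load is $\bar z_{t,e}=n_{t,e}+\mu_{t,e}$, and the realized load is $Z_{t,e}=\bar z_{t,e}+\varepsilon_{t,e}$. The unit cost at load $z$ is $a_{t,e}+b_{t,e}z$, where $a_{t,e},b_{t,e}\ge0$ and

$$(a_{t,e},b_{t,e})=A_t\beta_e,\qquad A_t=\begin{pmatrix}\phi_c(X_t)^\top&0\\0&\phi_c(X_t)^\top\end{pmatrix}.$$

Pairs are read as column vectors throughout. The parameters $\gamma_e\in\mathbb R^{d_u}$ and $\beta_e\in\mathbb R^{2d_c}$ are unknown. An edge is *used* if $n_{t,e}>0$, and each used edge reports $Y_{t,e}=a_{t,e}+b_{t,e}Z_{t,e}+\xi_{t,e}$.

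The noise profile is $\bar v(n)=\tau_0^2+\tau_1^2/n$, with known $(\tau_0,\tau_1)\ne(0,0)$. We set $\omega_{t,e}=1/\bar v(n_{t,e})$ on used edges. On unused edges we set $\omega_{t,e}=Y_{t,e}=\xi_{t,e}=0$.

### 2.2 OBJECTIVE

The expected cost per unit of demand and the regret are

$$L_t(f)=\sum_e\frac{n_e(f)}{M_t}\big[a_{t,e}+b_{t,e}(n_e(f)+\mu_{t,e})\big],\qquad \mathrm{Regret}_T=\sum_{t=1}^T\big[L_t(f_t)-L_t(f_t^\star)\big],$$

where $f_t^\star$ minimizes $L_t$ over $\mathcal F(R_t)$.

## 3 ALGORITHM

We recall RectCOR, writing $\|x\|_V=\sqrt{x^\top Vx}$ and $[y]_+=\max\{y,0\}$.

**Estimation.** Let $\chi_{t,e}=\sqrt{\omega_{t,e}}\,A_t^\top(1,Z_{t,e})$. Given $\lambda_u,\lambda_c>0$, the algorithm maintains the ridge estimates

$$\begin{aligned}
V^u_t&=\lambda_uI+\sum_{s<t}\phi_u(X_s)\phi_u(X_s)^\top,&\widehat\gamma_{t,e}&=(V_t^u)^{-1}\sum_{s<t}\phi_u(X_s)U_{s,e},\\
V^c_{t,e}&=\lambda_cI+\sum_{s<t}\chi_{s,e}\chi_{s,e}^\top,&\widehat\beta_{t,e}&=(V^c_{t,e})^{-1}\sum_{s<t}\chi_{s,e}\sqrt{\omega_{s,e}}\,Y_{s,e}.
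\end{aligned}$$

It predicts background flow by $\widetilde\mu_{t,e}=[\phi_u(X_t)^\top\widehat\gamma_{t,e}]_+$.

**The lower corner.** Put $(\widehat a_{t,e},\widehat b_{t,e})=A_t\widehat\beta_{t,e}$ and $G_{t,e}=A_t(V^c_{t,e})^{-1}A_t^\top$. With radius $\eta_{t,e}$, the optimistic coefficients are

$$\underline a_{t,e}=\big[\widehat a_{t,e}-\eta_{t,e}\|(1,0)\|_{G_{t,e}}\big]_+,\qquad \underline b_{t,e}=\big[\widehat b_{t,e}-\eta_{t,e}\|(0,1)\|_{G_{t,e}}\big]_+. \tag{2}$$

**Routing.** The flow $f_t$ is a minimizer over $\mathcal F(R_t)$ of the convex quadratic

$$\widetilde L_t(f)=\sum_e\frac{n_e(f)}{M_t}\big[\underline a_{t,e}+\underline b_{t,e}(n_e(f)+\widetilde\mu_{t,e})\big].$$

## 4 REGRET ANALYSIS

Let $\mathcal D_t$ be the $\sigma$-field generated by all earlier rounds and by $(X_t,R_t,f_t)$, and let $\mathcal G_t=\sigma(\mathcal D_t,U_t)$. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given $\mathcal D_t$.

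### 4.1 ASSUMPTIONS AND CONFIDENCE SETS

The four assumptions are those of Anonymous (2026).

**Assumption 1 (Boundedness)** *The feature vectors $\phi_u(x),\phi_c(x)$ have Euclidean norm at most $B_\phi$, and the parameters $\gamma_e,\beta_e$ have Euclidean norm at most $B_\theta$.*

**Assumption 2 (Background noise)** *On every edge, $\mathbb E_t\varepsilon_{t,e}=0$ and $\mathbb E_t\exp(s\varepsilon_{t,e})\le\exp(s^2\sigma^2/2)$ for all real $s$.*

**Assumption 3 (Cost noise)** *On used edges, $\mathbb E[\xi_{t,e}\mid\mathcal G_t]=0$ and $\mathbb E[\exp(s\xi_{t,e})\mid\mathcal G_t]\le\exp(s^2\bar v(n_{t,e})/2)$ for all real $s$.*

**Assumption 4 (Residual variation)** *On used edges, $\mathbb E_t\varepsilon_{t,e}^2\ge v_*$ for a constant $v_*>0$.*

Put $B_0=B_\phi B_\theta$ and $Z_0=\overline m+B_0$. Then $a_{t,e},b_{t,e},\mu_{t,e}\le B_0$ and $0\le\bar z_{t,e}\le Z_0$. Assumption 2 implies $\mathbb E_t\varepsilon_{t,e}^2\le\sigma^2$. Since every round uses some edge, $v_*\le\sigma^2$.

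**Tuning.** Fix $\delta\in(0,1)$ and $\lambda_0>0$. With $h=B_\phi^2/\bar v(\overline m)$, $\ell=\log(5|E|/\delta)$, and $\Gamma^c_{t,e}=\log\det(V^c_{t,e}/\lambda_c)$, the original tuning is

$$\lambda_c=\lambda_0h\log\frac{20d_c|E|}{\delta},\qquad \eta_{t,e}=\sqrt{\lambda_c}B_\theta+\sqrt{\Gamma^c_{t,e}+2\ell}. \tag{3}$$

Because $\bar v$ is nonincreasing and $\log20>2$, it ensures

$$\omega_{t,e}\|\phi_c(X_t)\|_2^2\le h\le\frac{\lambda_c}{2\lambda_0}. \tag{4}$$

### 4.2 THE WIDTH OF THE RECTANGLE

Define the cost gap and the width at the mean load by

$$g_{t,e}(z)=(a_{t,e}-\underline a_{t,e})+(b_{t,e}-\underline b_{t,e})z,\qquad w_{t,e}=\|(1,\bar z_{t,e})\|_{G_{t,e}}+\bar z_{t,e}\|(0,1)\|_{G_{t,e}}.$$

**Lemma 1 (Gap at the mean load)** *If $\|\widehat\beta_{t,e}-\beta_e\|_{V^c_{t,e}}\le\eta_{t,e}$, then $0\le\underline a_{t,e}\le a_{t,e}$, $0\le\underline b_{t,e}\le b_{t,e}$, and $g_{t,e}(\bar z_{t,e})\le2\eta_{t,e}w_{t,e}$.*

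The first term of $w_{t,e}$ is the width of the ellipse. The rectangle adds only the second term, which measures uncertainty about the slope.

### 4.3 INFORMATION SUPPLIED BY BACKGROUND FLOW

Let $u_{t,e}=\|\chi_{t,e}\|_{(V^c_{t,e})^{-1}}$, so that $u_{t,e}^2=\omega_{t,e}\|(1,\bar z_{t,e})+\varepsilon_{t,e}(0,1)\|^2_{G_{t,e}}$. Everything in this expression except $\varepsilon_{t,e}$ is $\mathcal D_t$-measurable. The cross term therefore has conditional mean zero, and

$$\mathbb E_tu_{t,e}^2=\omega_{t,e}\Big(\|(1,\bar z_{t,e})\|_{G_{t,e}}^2+\mathbb E_t[\varepsilon_{t,e}^2]\,\|(0,1)\|_{G_{t,e}}^2\Big). \tag{5}$$

This identity is the center of the proof: its two norms are exactly the two norms in $w_{t,e}$.

An observation multiplies $\det V^c_{t,e}$ by $1+u_{t,e}^2$. We measure its information by the expected relative decrease of the reciprocal determinant,

$$J_{t,e}=\mathbb E_t\Big[1-\frac{\det V^c_{t,e}}{\det V^c_{t+1,e}}\Big]=\mathbb E_t\Big[\frac{u_{t,e}^2}{1+u_{t,e}^2}\Big].$$

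Set

$$r^2=2\sigma^2\log\frac{16\sigma^2}{v_*},\qquad Q=\frac{1+Z_0^2+r^2}{\lambda_0},\qquad \Lambda=\Big(1+\frac{Z_0^2}{v_*}\Big)(1+Q). \tag{6}$$

**Lemma 2 (One-round comparison)** *Under Assumptions 1, 2, and 4 and the tuning in Eq. (3), every used edge satisfies $\omega_{t,e}w_{t,e}^2\le2\Lambda J_{t,e}$ almost surely.*

**Lemma 3 (Total information)** *For each edge $e$ and horizon $T$, the inequality $\sum_{t\le T}J_{t,e}\le\Gamma^c_{T+1,e}+\ell$ holds with probability at least $1-\exp(-\ell)$.*

### 4.4 REGRET BOUND

Let $C=\max\{(1+Z_0^2+\sigma^2)/\lambda_0,\ B_\phi^2/\lambda_u\}$ and $\ell_T=\ell+\log(1+CT)$, and put

$$\overline\alpha_c=\sqrt{\lambda_c}B_\theta+2\sqrt{d_c\ell_T},\qquad \overline\alpha_u=\sqrt{\lambda_u}B_\theta+\sigma\sqrt{3d_u\ell_T}.$$

Let $\kappa_*$ be the constant in the original theorem, whose definition is recalled in Eq. (12).

**Theorem 1 (Regret bound)** *Under Assumptions 1–4, RectCOR tuned by Eq. (3) satisfies, with probability at least $1-\delta$,*

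$$\mathrm{Regret}_T\le\overline\alpha_c\sqrt{24\Lambda\,\bar v(\underline m)H_G|E|\,d_cT\ell_T}+2H_GB_0\,\overline\alpha_u\sqrt{(1+C)\,d_uT\ell_T}. \tag{7}$$

*Moreover $\Lambda\le1/\kappa_*$, and hence*

$$\mathrm{Regret}_T=\widetilde{\mathcal O}\Big(\big(\kappa_*^{-1/2}d_c\sqrt{H_G|E|}+H_Gd_u\big)\sqrt T\Big). \tag{8}$$

*The suppressed factors are polylogarithms of $T,|E|,d_c,1/\delta$ and functions of $B_\phi,B_\theta,\sigma,\tau_0,\tau_1,\underline m,\overline m,\lambda_u,\lambda_0$ alone.*

**Interpretation.** Eq. (8) is the bound of Anonymous (2026, Theorem 1) without its additive term $d_c|E|$. No dependence on $v_*$ is hidden. The two terms of Eq. (7) account for learning the costs and for predicting background flow.

**Proof sketch.** Optimism bounds the regret by the gaps $g_{t,e}(\bar z_{t,e})$, weighted by $n_{t,e}/M_t$, plus a prediction error. By Lemmas 1 and 2, each gap is at most $\eta_{t,e}\sqrt{8\Lambda\bar v(n_{t,e})J_{t,e}}$. Cauchy–Schwarz and Lemma 3 then bound the sum. Appendix A gives the complete proofs.

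## 5 CONCLUSION

The regret bound for RectCOR follows from a variance identity and a scalar potential. Slope uncertainty widens the rectangle, but under residual variation it also increases the information in the next observation, and the total information is logarithmic in the horizon.

Our argument does not reprove two auxiliary results of Anonymous (2026): the time-uniform correlation bound (their Proposition 1) and the regret bound under an assumed correlation bound (their Proposition 3). These remain useful, for example when load variation comes from demand, but the main theorem needs neither.

## A PROOF OF THEOREM 1

Appendix A.1 states the one imported result, Appendix A.2 proves the three lemmas, and Appendix A.3 derives Eq. (7). Appendix A.4 compares $\Lambda$ with $\kappa_*$.

### A.1 STANDARD TOOLS

For vectors $x_t\in\mathbb R^d$ and $\lambda>0$, let $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$ and $\Gamma_t=\log\det(V_t/\lambda)$. Then

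$$\Gamma_{t+1}-\Gamma_t=\log\big(1+\|x_t\|^2_{V_t^{-1}}\big),\qquad \Gamma_{T+1}\le d\log\Big(1+\frac1\lambda\sum_{t\le T}\|x_t\|_2^2\Big). \tag{9}$$

The identity is the rank-one determinant formula. The inequality holds because no eigenvalue of $V_{T+1}$ exceeds $\lambda+\sum_{t\le T}\|x_t\|_2^2$.

**Lemma 4 (Ridge confidence; Abbasi-Yadkori et al., 2011, Theorem 2)** *Let $x_t$ be adapted to a filtration $(\mathcal A_t)$, and let $\nu_t$ be $\mathcal A_{t+1}$-measurable with $\mathbb E[\exp(s\nu_t)\mid\mathcal A_t]\le\exp(s^2R^2/2)$ for all real $s$. Fix $\theta$ with $\|\theta\|_2\le B_\theta$, and set $\widehat\theta_t=V_t^{-1}\sum_{s<t}x_s(x_s^\top\theta+\nu_s)$. For any $\ell>0$, with probability at least $1-\exp(-\ell)$,*

$$\|\widehat\theta_t-\theta\|_{V_t}\le\sqrt\lambda B_\theta+R\sqrt{\Gamma_t+2\ell}\qquad\text{for all }t\ge1.$$

### A.2 PROOFS OF LEMMAS 1–3

We drop the indices $t,e$ in the first two proofs.

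**Proof of Lemma 1** For any $y\in\mathbb R^2$, Cauchy–Schwarz gives

$$\big|y^\top(a-\widehat a,\ b-\widehat b)\big|=\big|(A^\top y)^\top(\beta-\widehat\beta)\big|\le\eta\|y\|_G.$$

Since $a,b\ge0$, the choices $y=(1,0)$ and $y=(0,1)$ and Eq. (2) give $0\le\underline a\le a$ and $0\le\underline b\le b$. Removing the positive parts in Eq. (2) can only increase the gap, so the choice $y=(1,\bar z)$ gives

$$g(\bar z)\le\eta\|(1,\bar z)\|_G+\eta\|(1,0)\|_G+\eta\bar z\|(0,1)\|_G=\eta w+\eta\|(1,0)\|_G.$$

Finally, $(1,0)=(1,\bar z)-\bar z(0,1)$, so $\|(1,0)\|_G\le w$. ∎

**Proof of Lemma 2** Put $P=\omega\|(1,\bar z)\|_G^2$ and $S=\omega\|(0,1)\|_G^2$. By Eq. (5) and Assumptions 2 and 4, $P+v_*S\le\mathbb E_tu^2<\infty$. Cauchy–Schwarz gives

$$\omega w^2=\big(\sqrt P+\bar z\sqrt S\big)^2\le\Big(1+\frac{Z_0^2}{v_*}\Big)(P+v_*S)\le\Big(1+\frac{Z_0^2}{v_*}\Big)\mathbb E_tu^2 .$$

It remains to show that $\mathbb E_tu^2\le2(1+Q)J$.

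Since $V^c\succeq\lambda_cI$ and $AA^\top=\|\phi_c(X)\|_2^2I$, Eq. (4) gives $\omega G\preceq I/(2\lambda_0)$. Thus $2P+2Sr^2\le Q$, and

$$u^2\le2P+2S\varepsilon^2\le Q+2S[\varepsilon^2-r^2]_+ .$$

Also $\min\{y,Q\}\le(1+Q)y/(1+y)$ for all $y\ge0$. Therefore

$$u^2=\min\{u^2,Q\}+[u^2-Q]_+\le(1+Q)\frac{u^2}{1+u^2}+2S[\varepsilon^2-r^2]_+ . \tag{10}$$

The sub-Gaussian tail bound $\mathbb P_t(\varepsilon^2>y)\le2\exp(-y/(2\sigma^2))$ and Eq. (6) give

$$\mathbb E_t[\varepsilon^2-r^2]_+=\int_{r^2}^\infty\mathbb P_t(\varepsilon^2>y)\,dy\le4\sigma^2\exp\Big(-\frac{r^2}{2\sigma^2}\Big)=\frac{v_*}4 .$$

Taking conditional expectations in Eq. (10), we obtain

$$\mathbb E_tu^2\le(1+Q)J+\tfrac12v_*S\le(1+Q)J+\tfrac12\mathbb E_tu^2,$$

which rearranges to the required bound. ∎

**Proof of Lemma 3** Let $W_t=\exp\big(\sum_{s<t}J_{s,e}-\Gamma^c_{t,e}\big)$. Then $W_1=1$, and both $W_t$ and $J_{t,e}$ are $\mathcal D_t$-measurable. By Eq. (9),

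$$\mathbb E_tW_{t+1}=W_t\exp(J_{t,e})\,\mathbb E_t\Big[\frac1{1+u_{t,e}^2}\Big]=W_t\exp(J_{t,e})(1-J_{t,e})\le W_t .$$

Hence $\mathbb EW_{T+1}\le1$, and Markov's inequality gives $\mathbb P(\log W_{T+1}>\ell)\le\exp(-\ell)$. ∎

### A.3 THE EXPLICIT REGRET BOUND

**The good event.** Let $\Gamma_t^u=\log\det(V_t^u/\lambda_u)$. For a fixed edge $e$, each of the following statements fails with probability at most $\exp(-\ell)=\delta/(5|E|)$.

1. $\|\widehat\beta_{t,e}-\beta_e\|_{V^c_{t,e}}\le\eta_{t,e}$ for all $t$. This is Lemma 4 with $\mathcal A_t=\mathcal G_t$, $x_t=\chi_{t,e}$, and $\nu_t=\sqrt{\omega_{t,e}}\,\xi_{t,e}$, for which Assumption 3 gives $R=1$.
2. $\|\widehat\gamma_{t,e}-\gamma_e\|_{V_t^u}\le\sqrt{\lambda_u}B_\theta+\sigma\sqrt{\Gamma_t^u+2\ell}$ for all $t$. This is Lemma 4 with $\mathcal A_t=\mathcal D_t$, $x_t=\phi_u(X_t)$, $\nu_t=\varepsilon_{t,e}$, and $R=\sigma$.
3. $\sum_{t\le T}J_{t,e}\le\Gamma^c_{T+1,e}+\ell$. This is Lemma 3.
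4. $\sum_{t\le T}\|\chi_{t,e}\|_2^2\le\lambda_cCT\exp(\ell)$. This is Markov's inequality, since $\mathbb E_t\|\chi_{t,e}\|_2^2\le h(1+Z_0^2+\sigma^2)\le\lambda_cC$ by Eq. (4).

With probability at least $1-4\delta/5$, all four hold on every edge. The rest of the argument is deterministic on this event.

By Eq. (9), statement 4, and Assumption 1, we have $\Gamma^c_{T+1,e}\le2d_c\ell_T$ and $\Gamma^u_{T+1}\le d_u\ell_T$. Both log-determinants are nondecreasing in time, so for $t\le T$ the radii in statements 1 and 2 are at most $\overline\alpha_c$ and $\overline\alpha_u$. Statement 3 gives $\sum_{t\le T}J_{t,e}\le3d_c\ell_T$.

**One round.** Let $s_t=\|\phi_u(X_t)\|^2_{(V_t^u)^{-1}}$. Since $\mu_{t,e}\ge0$, statement 2 gives

$$|\widetilde\mu_{t,e}-\mu_{t,e}|\le|\phi_u(X_t)^\top(\widehat\gamma_{t,e}-\gamma_e)|\le\overline\alpha_u\sqrt{s_t}.$$

For every $f\in\mathcal F(R_t)$,

$$L_t(f)-\widetilde L_t(f)=\sum_e\frac{n_e(f)}{M_t}\,g_{t,e}\big(n_e(f)+\mu_{t,e}\big)+\sum_e\frac{n_e(f)}{M_t}\,\underline b_{t,e}(\mu_{t,e}-\widetilde\mu_{t,e}).$$

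By Lemma 1, the first sum is nonnegative and $0\le\underline b_{t,e}\le B_0$. By Eq. (1), the second sum then has absolute value at most $H_GB_0\overline\alpha_u\sqrt{s_t}$. Apply this to $f_t$ and $f_t^\star$, and use $\widetilde L_t(f_t)\le\widetilde L_t(f_t^\star)$, to get

$$L_t(f_t)-L_t(f_t^\star)\le\sum_e\frac{n_{t,e}}{M_t}\,g_{t,e}(\bar z_{t,e})+2H_GB_0\overline\alpha_u\sqrt{s_t}. \tag{11}$$

**The cost term.** On used edges, Lemmas 1 and 2 give $g_{t,e}(\bar z_{t,e})\le\overline\alpha_c\sqrt{8\Lambda\bar v(n_{t,e})J_{t,e}}$. By Eq. (1),

$$\sum_{e\text{ used}}\frac{n_{t,e}^2\,\bar v(n_{t,e})}{M_t^2}=\sum_e\frac{n_{t,e}}{M_t}\cdot\frac{\tau_0^2n_{t,e}+\tau_1^2}{M_t}\le H_G\bar v(\underline m).$$

Cauchy–Schwarz over rounds and used edges now yields

$$\sum_{t\le T}\sum_e\frac{n_{t,e}}{M_t}\,g_{t,e}(\bar z_{t,e})\le\overline\alpha_c\sqrt{8\Lambda}\,\sqrt{TH_G\bar v(\underline m)}\,\sqrt{3|E|d_c\ell_T},$$

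which is the first term of Eq. (7).

**The flow term.** Since $s_t\le B_\phi^2/\lambda_u\le C$, we have $s_t\le(1+s_t)\log(1+s_t)\le(1+C)\log(1+s_t)$. By Cauchy–Schwarz and Eq. (9),

$$\sum_{t\le T}\sqrt{s_t}\le\sqrt{T(1+C)\Gamma^u_{T+1}}\le\sqrt{(1+C)d_uT\ell_T}.$$

Summing Eq. (11) over $t\le T$ proves Eq. (7). ∎

### A.4 COMPARISON WITH THE ORIGINAL CONSTANT

This step only translates Eq. (7) into the notation of the original theorem. Anonymous (2026, Eq. (19)) define

$$\kappa_*=\frac{2c_-}{C_++c_-},\qquad c_-=\frac{(1-\exp(-1))\,c_0}{2(1+K_*/\lambda_0)},\qquad C_+=2(1+Z_0^2)+4\sigma^2+\frac{8\sigma^2}{\lambda_0}, \tag{12}$$

where

$$c_0=\frac{v_*}{1+Z_0^2+\sigma^2},\qquad K_*=1+(Z_0+r_*)^2,\qquad r_*=2\sigma\sqrt{\log\frac{4(1+2Z_0^2+7\sigma^2)}{c_0}}.$$

Since $C_+\ge2$, we have $\kappa_*\le c_-\le c_0/(1+K_*/\lambda_0)$. Since $\sigma^2\ge v_*$, we have $1/c_0\ge1+Z_0^2/v_*$. Moreover $1/c_0\ge\sigma^2/v_*\ge1$, so

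$$r_*^2\ge4\sigma^2\log\frac{4\sigma^2}{v_*}=2\sigma^2\log\frac{16\sigma^4}{v_*^2}\ge r^2,$$

and thus $K_*/\lambda_0\ge Q$. Together these give $1/\kappa_*\ge(1+Z_0^2/v_*)(1+Q)=\Lambda$.

Finally, $\ell_T$ and $\lambda_c$ are $\widetilde{\mathcal O}(1)$ and do not depend on $v_*$. Hence $\overline\alpha_c=\widetilde{\mathcal O}(\sqrt{d_c})$ and $\overline\alpha_u=\widetilde{\mathcal O}(\sqrt{d_u})$. Substituting into Eq. (7) gives Eq. (8) and completes the proof of Theorem 1. ∎
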